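\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Seff}{\Sigma_{\mathrm{eff}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\pow}{pow}

\title{\bf Prediction-Powered LLM Ranking\\ without Policy Convergence or Positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leaderboards for large language models (LLMs) use past votes to decide which models to compare next. Sargent, Sun, Zhang and Liu proved that a prediction-powered estimator of the model scores is asymptotically normal if the sampling policy converges and gives every pair a probability bounded away from zero. We construct a randomized estimator, Exposure-Weighted Ranking (EW-Rank), that needs neither condition. After studentization it is asymptotically normal, uniformly over all logged policies that keep up with a known exploration schedule $(\epsilon_t)$ with $\sum_t\epsilon_t\to\infty$. This divergence is necessary, and the resulting rate is minimax optimal. The policy may be deterministic, and no outcome or variance model has to be correct. If the policy converges, the feedback is noisy and the LLM judge is consistently recalibrated, the same estimator attains the semiparametric bound. Its covariance is then no larger than that of the earlier estimator, for any prediction weights. For other policies we find its precision explicitly. We also prove that no test valid under all policies can improve uniformly on its power over multistage designs.
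\end{abstract}

\section{Introduction}

Public rankings of LLMs rest on human comparisons of pairs of responses \citep{Arena}. These comparisons are costly, so platforms choose the pairs adaptively and supplement the votes with LLM judges and unlabeled prompts. \citet{Sargent} combine the three sources in an estimator called PP-Rank. Their main theorem gives its asymptotic normality under two conditions on the sampling policy. The policy must converge to a deterministic limit, and it must give each pair probability at least $\pi_{\min}>0$ in each round.

Both conditions are restrictive. A policy that favors the current leaders need not converge when two models are tied. A platform that wants to save money will let exploration decay, or confine it to scheduled rounds. Moreover, even when both conditions hold, a constant weight on the judge for each pair does not generally give the efficient variance.

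We introduce EW-Rank, which never divides by the propensity of a single round. It works with \emph{exposure}, the sum of the propensities over a block of rounds. The exposure of each block is forecast from an earlier block, and any shortfall is repaired in the next one. A random choice of block length makes the forecasts accurate for every policy. Our contributions are as follows.

\begin{enumerate}
\item \textbf{Method.} We give a weighting scheme whose bias is negligible for any judge and whose variance depends on the policy only through block exposures. It covers Bradley--Terry scores and general smooth estimating equations, under misspecification.

\item \textbf{Theory.} Theorem~\ref{thm:main} gives a Gaussian pivot, uniformly over policies, when the total guaranteed exploration diverges. Theorem~\ref{thm:precision} identifies the precision. Under constant exploration it is at least that of round-by-round variance stabilization with oracle variances, and the gain can be arbitrarily large. For convergent policies it equals the semiparametric bound (Corollaries~\ref{cor:all} and~\ref{cor:eff}).

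\item \textbf{Ranking and limits.} We obtain rank confidence sets and top-$k$ certificates under the same weak conditions. Theorem~\ref{thm:rate} shows that the exploration requirement and the rate are sharp. Theorem~\ref{thm:opt} shows that the precision cannot be uniformly improved by a procedure that remains valid for all policies.
\end{enumerate}

These gains have a price. EW-Rank uses auxiliary randomization, and it must evaluate past policies at later prompts. If the policy ignores the prompt, the latter only requires logging the vector of pair probabilities.

\section{Related Work}

\subsection{LLM Evaluation and Ranking}
\citet{Chatzi} construct rank sets from human and judge comparisons, and \citet{Frauen} study nonparametric evaluation from preference data. We take the adaptive model, the target, and the passage from score intervals to rank sets from \citet{Sargent}.

\subsection{Prediction-Powered Inference}
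Prediction-powered inference \citep{PPI,PPIpp} is closely related to augmented inverse propensity weighting (AIPW; \citealp{RRZ}). For independent data it is known that recalibrating the predictions gives efficiency \citep{Ji}. The efficiency bound used below has the form found by \citet{Hahn}. \citet{Armstrong} and \citet{LiSL} prove lower bounds for sequential designs, the latter in terms of the average propensity. \citet{KSU} weight by the average propensity of several fixed logging policies.

\subsection{Inference with Adaptively Collected Data}
One line of work assumes some form of stability \citep{Hadad,Zhan}. \citet{GuoXu} treat misspecified estimating equations when rescaled inverse propensities converge. \citet{Shen} prove efficiency in linear models under directional stability.

A second line standardizes each round or batch by its conditional variance \citep{LvdL,ZJM,Bibaut}. \citet{LDR} do this for misspecified M-estimators. They allow nonconvergent policies, but assume a constant propensity floor and consistent conditional variance estimates, and they leave vanishing propensities open. For scalar targets with contexts, \citet{Bibaut} allow floors $t^{-\alpha}$ with $\alpha\le1/2$, and \citet{WBS} reach $\alpha<1$. \citet{LBKRK} treat functionals of nonparametric M-estimands, also with the aim of avoiding policy convergence and conditional moment models.

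Studentizing an unweighted sum by its realized variation, as proposed by \citet{Saco}, does not suffice for all policies. With two equal stages the limit is $(s_1U_1+s_2U_2)/(s_1^2+s_2^2)^{1/2}$ for independent standard normals $U_1,U_2$. This has nonzero mean if the policy lets $s_2$ depend on the sign of $U_1$.

Thus validity under nonconvergent policies is not new in itself. To our knowledge, the following are new: a Gaussian pivot for arbitrary contextual policies without positivity and under the minimal condition $\sum_t\epsilon_t\to\infty$; efficiency of the same estimator at the time-averaged policy; and the matching optimality theorem.

We borrow three further ideas. The exponential clocks are the soft local times of \citet{PT}, a form of time rescaling for marked point processes \citep{VJS}. That every bounded sequence is predictable at a random scale is due to \citet{Drucker}; see also \citet{QV}. The combination of blocks is the inverse normal rule of \citet{LW}, and the proof of Theorem~\ref{thm:opt} uses the conditional error viewpoint of \citet{MS}.

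\section{Problem Setting}

There are $K$ models and $M=\binom K2$ pairs $a\in\mathcal A$, with $K$ fixed. Prompts take values in a standard Borel space. Round $t=1,\dots,T$ has three steps.
\begin{enumerate}
\item A prompt $X_t$ and potential preferences $(Y_t(a))_{a\in\mathcal A}$ are drawn from a law $P$, independently of the past.
\item The platform draws $A_t$ from $\pi_t(\cdot\mid X_t)$ with a fresh random number. The function $\pi_t$ is determined by the history $\mathcal F_{t-1}$.
\item It records $Z_t=(X_t,A_t,Y_t)$ with $Y_t=Y_t(A_t)$, and receives the unlabeled prompts $\tilde X_i$ with $N(t-1)<i\le N(t)$.
\end{enumerate}
Here $\mathcal F_t=\sigma(Z_1,\dots,Z_t,\tilde X_1,\dots,\tilde X_{N(t)})$. The counts $N(t)$ are deterministic and nondecreasing, and $N=N(T)$. The $\tilde X_i$ are independent copies of $X$, independent of the draws from $P$ and of the platform's random numbers. A fixed judge supplies predictions $f_a(x)\in[0,1]$.

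For a function $F$ of $z=(x,a,y)$, write
\[
\nu(F)=\sum_{a\in\mathcal A}\E\,F(X,a,Y(a)),\qquad \|F\|_p=\nu(|F|^p)^{1/p}.
\]
The measure $\nu$ has mass $M$, and $Z_t$ has conditional law $\pi_t\,d\nu$ given the past. We write $v^{\otimes2}=vv^\top$ and $\sym A=(A+A^\top)/2$. Matrices carry the Frobenius norm, $\preceq$ is the positive semidefinite order, and $[A]_+$ is the projection onto the positive semidefinite cone.

The target $\theta^*$ solves $\nu\{g(\cdot;\theta^*)\}=0$. For Bradley--Terry scores $\beta_1,\dots,\beta_K$ with sum zero, let $\theta=(\beta_1,\dots,\beta_{K-1})$. For $a=(i,j)$ define $c_a$ by $c_a^\top\theta=\beta_i-\beta_j$, and take
\[
g(x,a,y;\theta)=\{y-\sigma(c_a^\top\theta)\}\,c_a,\qquad \sigma(u)=1/(1+e^{-u}).
\]
The Bradley--Terry model need not hold. Put $J=\nu\{\nabla g(\cdot;\theta^*)\}$ and
\begin{gather*}
\phi^*=-J^{-1}g(\cdot;\theta^*),\qquad m^*(x,a)=\E\{\phi^*(X,a,Y(a))\mid X=x\},\\
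\psi^*=\phi^*-m^*,\qquad \tau^*(x)=\sum_a m^*(x,a),\qquad \Gamma=\Cov\tau^*(X).
\end{gather*}
If $T/N\to r$, the efficiency bound for a stationary policy $\pi$ is
\[
\Seff(\pi)=\nu(\psi^{*\otimes2}/\pi)+\bar r\,\Gamma,\qquad \bar r=r/(1+r),
\]
with $\bar r=1$ if $r=\infty$. For prediction weights $\lambda\in\mathbb R^M$, let $m^\lambda(x,a)=\lambda_a\phi^*(x,a,f_a(x))$ and $\tau^\lambda=\sum_am^\lambda(\cdot,a)$. In this notation, the covariance in Theorem~1 of \citet{Sargent}, for a limit policy $\bar\pi$ and $r<\infty$, is
\begin{equation}\label{eq:source}
\Sigma_\lambda=\nu\{(\phi^*-m^\lambda)^{\otimes2}/\bar\pi\}-(\E\tau^\lambda)^{\otimes2}+r\Cov\tau^\lambda .
\end{equation}

\section{Exposure-Weighted Ranking Inference}

\subsection{Estimator}

Let $\epsilon_1,\dots,\epsilon_T\in[0,1]$ be a known deterministic exploration schedule. Put $n_t=\sum_{s\le t}\epsilon_s$ and $n=n_T$. Choose an integer $q=q_T\ge4$ with
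\[
q\to\infty,\qquad q^q\le\sqrt n,\qquad\text{and set}\quad \gamma=q^{-1/5}.
\]
After the experiment the analyst draws $\kappa$ uniformly from $\{1,\dots,q\}$, standard exponentials $E_t$, and standard normal vectors $\xi_b$. These are independent of each other and of the data.

\paragraph{Blocks and heights.}
Let $B=q^\kappa$ and $\ell=(n-n/q)/B$. Divide the rounds into a pilot block $W_0=\{t:n_t\le n/q\}$ and the blocks
\[
W_b=\{t:(b-1)\ell<n_t-n/q\le b\ell\},\qquad b=1,\dots,B.
\]
The exposure of block $b$ and its randomized versions are
\[
S_b=\sum_{t\in W_b}\pi_t,\qquad G_b=\sum_{t\in W_b}E_t\pi_t,\qquad G_{b,t}=\sum_{s\in W_b,\ s\le t}E_s\pi_s .
\]
All three are functions of $(x,a)$. Observation $t\in W_b$ has \emph{height} $H_t=G_{b,t}(X_t,A_t)$. For a \emph{quota} $L(x,a)>0$, define
\[
\Q_b^{L}F=\sum_{t\in W_b}\frac{\ind\{H_t\le L(X_t,A_t)\}}{L(X_t,A_t)}\,F(Z_t).
\]
Whatever the policy, the points $(Z_t,H_t)$ behave like a Poisson process of intensity $d\nu\,ds$ observed below the surface $G_b$. So $\Q_b^LF$ estimates $\nu\{\min(1,G_b/L)F\}$, which equals $\nu(F)$ when the quota is filled.

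\paragraph{Pilot.}
Let $L_0=n/(2q)$ and $\mathcal D=\{Z_t:t\in W_0,\ H_t\le L_0\}$. From the unordered sample $\mathcal D$, compute estimates $\tilde\theta$, $\tilde J$ and $m$ of $\theta^*$, $J$ and $m^*$. Set
\[
\phi=-\tilde J^{-1}g(\cdot;\tilde\theta),\qquad \psi=\phi-m,\qquad \tau=\sum_am(\cdot,a),
\]
with $\phi=0$ if $\tilde J$ is singular.

For Bradley--Terry scores we make the following choices. If pair $a$ occurs $k_a$ times in $\mathcal D$ with total outcome $y_a$, let $\tilde p_a=(1+y_a)/(2+k_a)$. Let $\tilde\theta$ solve $\sum_a\{\tilde p_a-\sigma(c_a^\top\theta)\}c_a=0$, and let $\tilde J=-\sum_a\sigma'(c_a^\top\tilde\theta)c_a^{\otimes2}$. Take $m(x,a)=\phi(x,a,\hat\mu_a(x))$, where $\hat\mu_a\in[0,1]$ is the judge $f_a$ or any recalibration of it fitted to $\mathcal D$.

\paragraph{Judge averages.}
Let $N_b$ be the number of prompts, labeled or not, that arrive during $W_b$. Let $\bar\tau_b$ be the average of $\tau$ over them. There is one exception. If $N\ge qn$, let $\bar\tau_b$ be the average over all $N$ unlabeled prompts and set $N_b=\infty$; we call this the pooled case. In both cases put $\rho_b=\ell/N_b$.

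\paragraph{Block estimates.}
Put $v_b=\ell/S_b$. For $b\in\mathcal B=\{3,\dots,B-1\}$, define a forecast, a quota and a shortfall by
\[
\hat v_b=v_{b-2}+\gamma,\qquad L_b=\ell/\hat v_b,\qquad d_b=(1-G_b/L_b)_+ .
\]
The estimate from block $b$ is
\[
\hat\theta_b=\tilde\theta+\bar\tau_b+\Q_b^{L_b}\psi+\Q_{b+1}^{\ell/2}(d_b\psi)+\sqrt{\gamma/\ell}\;\xi_b .
\]
The third term corrects the judge with human feedback. The fourth repairs the shortfall with the exploration guaranteed in the next block. The last is a vanishing perturbation that prevents degeneracy.

We estimate the variance from the preceding block. With $\Q=\Q_{b-1}^{\ell/2}$, let
\begin{align*}
\tilde V_b&=\Q(\hat v_b\psi^{\otimes2})+\rho_b\sym\big[\Q\{(\phi+\psi)\tau^\top\}-\Q(\phi+\psi)\,(\Q m)^\top\big],\\
\hat V_b&=[\tilde V_b]_++\gamma I .
\end{align*}
Write $\avg$ for the average over $b\in\mathcal B$. The EW-Rank estimator and its precision are
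\[
\hat\theta=\hat R^{-1}\avg\big(\hat V_b^{-1/2}\hat\theta_b\big),\qquad \hat R=\avg\hat V_b^{-1/2},\qquad \hat\Sigma=\hat R^{-2}.
\]

\subsection{Assumptions}

\begin{assumption}[Exploration]\label{as:explore}
We have $n\to\infty$. Almost surely, for every interval $W$ of rounds and every $(x,a)$,
\[
\sum_{t\in W}\pi_t(a\mid x)\ge\sum_{t\in W}\epsilon_t-n^{1/4}.
\]
\end{assumption}

This is the only condition on the policy in Theorem~\ref{thm:main}. It holds if $\pi_t\ge\epsilon_t$ and $\sum_t\epsilon_t=\infty$, for instance with $\epsilon_t\asymp1/(t\log t)$. It also holds if the platform cycles through the pairs on any prespecified infinite set of rounds and acts arbitrarily otherwise. In that case $\epsilon_t=1/M$ on those rounds and $\epsilon_t=0$ elsewhere.

\begin{assumption}[Target]\label{as:target}
One of the following holds.
\begin{enumerate}
\item[(BT)] The target is the Bradley--Terry score, $Y(a)\in[0,1]$, and $\E Y(a)\in[c_0,1-c_0]$ for all $a$ and a constant $c_0>0$.
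\item[(Z)] The law $P$ is fixed and $J$ is invertible. On a ball around $\theta^*$, the function $g$ is twice continuously differentiable in $\theta$, and the suprema of $|g|$, $\|\nabla g\|$ and $\|\nabla^2g\|$ lie in $L^4(\nu)$, $L^2(\nu)$ and $L^1(\nu)$ respectively. The estimator $\tilde\theta$ has error $O_p(k^{-1/2})$ on $k$ independent draws from $\nu/M$. Finally, $\tilde J=\Q_0^{L_0}\nabla g(\cdot;\tilde\theta)$ and $\|m\|_4=O_p(1)$.
\end{enumerate}
\end{assumption}

The policy, the schedule and $N(\cdot)$ may change with $T$. In case (BT), so may $P$ and the judge. Limits proved under Assumptions~\ref{as:explore} and~\ref{as:target} are therefore uniform over these objects. The next assumption is used only for efficiency comparisons.

\begin{assumption}[Constant exploration]\label{as:const}
The law $P$ is fixed, $\epsilon_t\equiv\epsilon>0$, $\nu(\psi^{*\otimes2})\succ0$, and $\|m-m^*\|_2\xrightarrow{p}0$. Either $N\ge qT$, in which case $r=0$, or $\max_{t\le T}|N(t)-t/r|=o(T/q^q)$ for some $r\in(0,\infty]$.
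\end{assumption}

If $t/N(t)\to r$, as in \citet{Sargent}, the last condition holds once $q$ grows slowly enough. That choice depends only on the known counts $N(\cdot)$. In case (BT), positive definiteness holds when the pairs with $\E\operatorname{Var}\{Y(a)\mid X\}>0$ form a connected graph.

Consistency of $m$ requires no rate, and in case (BT) it can be achieved for every $P$. Indeed, $\mathcal D$ is an independent sample with high probability (Lemma~\ref{lem:pilot}). Histogram regression with suitably shrinking cells is $L^2$-consistent for every law of a Euclidean covariate and a bounded response \citep[Theorem~4.2]{GKKW}. Embed the prompt space measurably in $\mathbb R$, regress $Y-f_a(X)$ on $X$, add $f_a$ back, and clip to $[0,1]$.

\subsection{Estimation Theory}

\begin{theorem}[Asymptotic normality for every policy]\label{thm:main}
Under Assumptions~\ref{as:explore} and~\ref{as:target},
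\[
\sqrt n\,\hat R\,(\hat\theta-\theta^*)\xrightarrow{d}\mathcal N(0,I)
\qquad\text{and}\qquad \hat\Sigma=O_p(1).
\]
\end{theorem}

The matrix $\hat R$ need not converge. The proof, in Appendix~\ref{app:main}, rests on three facts. The heights make the variance of a block a function of its exposure alone, even when $m$ is wrong. The forecast $\hat v_b$ is fixed before the data used in $\hat V_b$ arrive, so no complexity bound on the policy is needed. And the random scale makes the average shortfall small along every path of the policy.

To describe the precision, let
\[
V_b^*=\nu(v_b\psi^{*\otimes2})+\rho_b\Gamma .
\]
Then $V_b^*/\ell=\nu(\psi^{*\otimes2}/S_b)+\Gamma/N_b$. This is the efficiency bound of a nonadaptive experiment with the exposure and prompt count of block $b$.

\begin{theorem}[Precision]\label{thm:precision}
Suppose Assumptions~\ref{as:explore} and~\ref{as:target} hold and $\|m-m^*\|_2\xrightarrow{p}0$. Then $\tr\hat\Sigma\le\avg\tr V_b^*+o_p(1)$. If also, for some $c>0$ and with probability tending to one, $V_b^*\succeq cI$ for all $b\in\mathcal B$, then
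\[
\hat R=\avg\,(V_b^*)^{-1/2}+o_p(1).
\]
\end{theorem}

Under Assumption~\ref{as:const} we have $n=\epsilon T$, so the precision on the $\sqrt T$ scale is $\sqrt\epsilon\,\hat R$. Let $\bar\pi_b=S_b/|W_b|$ be the average policy in block $b$.

\begin{corollary}[Comparison with oracle stabilization]\label{cor:all}
Under Assumptions~\ref{as:explore}--\ref{as:const},
\begin{equation}\label{eq:blockeff}
\sqrt\epsilon\,\hat R=\avg\Seff(\bar\pi_b)^{-1/2}+o_p(1).
\end{equation}
If also $\pi_t\ge\epsilon$ for all $t$, then $\sqrt\epsilon\,\hat R\succeq T^{-1}\sum_{t\le T}\Seff(\pi_t)^{-1/2}-o_p(1)I$.
\end{corollary}

By the law of total variance, every AIPW score for $\phi^*$ in round $t$ has conditional covariance $C_t\succeq\nu(\psi^{*\otimes2}/\pi_t)+\Gamma\succeq\Seff(\pi_t)$. Standardizing these scores by the true $C_t$ gives precision $T^{-1}\sum_tC_t^{-1/2}$. Hence EW-Rank is asymptotically at least as precise as this oracle, policy by policy.

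\begin{corollary}[Efficiency and comparison with PP-Rank]\label{cor:eff}
Let Assumptions~\ref{as:explore}--\ref{as:const} hold, and let $\bar\pi$ be a fixed policy. Suppose that either
\[
\text{(i)}\ \ \frac1T\sum_{t\le T}\E\|\pi_t-\bar\pi\|_1\to0
\qquad\text{or}\qquad
\text{(ii)}\ \ \frac{q^q}{T}\max_{t\le T}\E\Big\|\sum_{s\le t}(\pi_s-\bar\pi)\Big\|_1\to0 .
\]
Then $\sqrt T(\hat\theta-\theta^*)\xrightarrow{d}\mathcal N(0,\Seff(\bar\pi))$ and $\hat\Sigma/\epsilon\xrightarrow{p}\Seff(\bar\pi)$. For $r<\infty$ and any $\lambda$, put $\delta=m^*-m^\lambda$ and $\bar\delta=\sum_a\delta(\cdot,a)$. Then
\begin{equation}\label{eq:gap}
\Sigma_\lambda-\Seff(\bar\pi)=\nu\{\bar\pi\,(\delta/\bar\pi-\bar\delta)^{\otimes2}\}+(1+r)\Cov(\bar\delta-\bar r\tau^*)\succeq0 .
\end{equation}
\end{corollary}

The policy convergence assumed by \citet{Sargent} implies (i). Condition (ii) covers any policy sequence whose running averages converge to $\bar\pi$ in mean, provided $q$ grows slowly enough relative to that convergence.

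For Bradley--Terry scores with $K\ge3$, the vector $\delta(x,a)$ is a multiple of $J^{-1}c_a$, and these directions differ between pairs. The gap \eqref{eq:gap} therefore vanishes only if $\delta=0$ and $r\Gamma=0$. In particular it is nonzero unless every $\E\{Y(a)\mid X\}$ is an affine function of the judge's score.

\begin{remark}[An unbounded gain]
Let $K\ge3$ and let every pair be noisy. Suppose the platform favors the pairs in cyclic order and gives probability $\eta$ to each pair that is not favored. Assumption~\ref{as:explore} holds with $\epsilon=1/M$, and (ii) holds with the uniform policy. So EW-Rank attains the bound for uniform sampling for every $\eta$, including $\eta=0$. For a fixed score contrast, each AIPW score has conditional variance at least $c/\eta$, because the remaining pairs form a connected graph. By Cauchy--Schwarz, a weighted average of these scores with predictable scalar weights has squared standard error at least $c/(\eta T)$.
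\end{remark}

\subsection{Simultaneous Inference for Ranking}

Since $\hat R$ may stay random, a joint pivot does not give pivots for individual contrasts. We therefore run the construction once for each $a=(i,j)$, with $(c_a^\top\tilde\theta,c_a^\top\phi,c_a^\top m)$ in place of $(\tilde\theta,\phi,m)$. This gives an estimate $\hat\Delta_{ij}$ of $\beta_i^*-\beta_j^*$ and a scalar precision $\hat R_{ij}$. With $z_p$ the standard normal $p$-quantile, let
\[
\mathcal I_{ij}=\hat\Delta_{ij}\pm z_{1-\alpha/(2M)}/(\sqrt n\,\hat R_{ij}),\qquad \mathcal I_{ji}=-\mathcal I_{ij}.
\]
The true rank of model $i$ is $r_i^*=1+\#\{j:\beta_j^*>\beta_i^*\}$. Define
\[
\hat r_i^L=1+\#\{j\ne i:\mathcal I_{ij}\subset(-\infty,0)\},\qquad
\hat r_i^U=K-\#\{j\ne i:\mathcal I_{ij}\subset(0,\infty)\}.
\]

\begin{corollary}[Rank sets and top-$k$ certification]\label{cor:rank}
Under Assumptions~\ref{as:explore} and~\ref{as:target}(BT), with probability at least $1-\alpha-o(1)$, all intervals $\mathcal I_{ij}$ cover their targets and $\hat r_i^L\le r_i^*\le\hat r_i^U$ for all $i$. On this event, for every $k$, models with $\hat r_i^U\le k$ are in the top $k$ and models with $\hat r_i^L>k$ are not.
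\end{corollary}

Under Corollary~\ref{cor:eff} the covariance has a deterministic limit. The sharper Gaussian maximum calibration of \citet{Sargent} then applies to $\hat\theta$ as well.

\section{Sampling Requirements and Limits on Precision}

We first show that $n\to\infty$ is necessary and that the rate $n^{-1/2}$ is minimax optimal.

\begin{theorem}[Necessity of divergent exploration]\label{thm:rate}
Let $K\ge3$, $\epsilon_t\le1/M$ and $n>0$. There are a policy with $\pi_t\ge\epsilon_t$, two laws $P_0,P_1$ satisfying (BT) with $c_0=1/4$, and a constant $c=c(K)>0$ with the following property. For any fixed judge, any $N$ and any estimator $\check\theta$,
\[
\max_{i=0,1}\PP_i\big\{|\check\theta-\theta^*(P_i)|\ge c\min(1,n^{-1/2})\big\}\ge1/4 .
\]
\end{theorem}

One might hope to replace \eqref{eq:blockeff} by the bound for the policy averaged over the whole experiment. We show that this is in general impossible for an analyst who sees the logged policies but does not know the rule that produced them.

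Work under Assumptions~\ref{as:target}(BT) and~\ref{as:const}, with $N(0)=0$. Fix a contrast $\Delta=c_a^\top\theta^*$. In this section $\psi^*$, $\tau^*$ and $s(\pi)^2=\Seff(\pi)$ denote the scalar versions for $\Delta$.

A \emph{direction} $h$ is a pair of bounded functions $h_0(x)$ and $h_1(z)$ with $\E h_0=0$ and $\E\{h_1(X,a,Y(a))\mid X\}=0$ for all $a$. We require $h_0=0$ if $r=0$. The law $P_{T,h}$ multiplies the prompt density by $1+h_0/\sqrt T$ and the conditional outcome densities by $1+h_1/\sqrt T$. Since $\theta^*$ is a smooth function of the win rates,
\begin{equation}\label{eq:local}
\Delta(P_{T,h})=\Delta(P)+\dot\Delta(h)/\sqrt T+O(1/T),\qquad \dot\Delta(h)=\E(\tau^*h_0)+\nu(\psi^*h_1).
\end{equation}

A test $\chi_T\in[0,1]$ is a function of the data and of $\pi_1,\dots,\pi_T$. Call it \emph{honest} if $\limsup\E\chi_T\le\alpha$ under $P_{T,h}$ whenever $\dot\Delta(h)=0$, for every sequence of policies with $\pi_t\ge\epsilon$. A \emph{$k$-stage design} $\Pi$ uses fixed policies $\pi^1,\dots,\pi^k\ge\epsilon$ on consecutive fractions $\omega_1,\dots,\omega_k>0$ of the rounds. Fix an alternative $h$ with $\dot\Delta(h)>0$. With $\Phi$ the standard normal distribution function, put
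\[
\pow(\Pi)=\Phi\Big(\dot\Delta(h)\sum_{i\le k}\frac{\omega_i}{s(\pi^i)}-z_{1-\alpha}\Big).
\]

\begin{theorem}[The power cannot be uniformly improved]\label{thm:opt}
Let power be evaluated under $P_{T,h}$.
\begin{enumerate}
\item[(a)] The EW-Rank test $\ind\{\sqrt n\,\hat R\,(\hat\Delta-\Delta(P))>z_{1-\alpha}\}$ is honest. Its power tends to $\pow(\Pi)$ for every multistage design $\Pi$.
\item[(b)] Let $k\ge1$. Suppose an honest test has $\liminf$ power at least $\pow(\Pi')$ for every design $\Pi'$ with fewer than $k$ stages. Then it has $\limsup$ power at most $\pow(\Pi)$ for every $k$-stage design $\Pi$.
\end{enumerate}
\end{theorem}

For $k=1$ this is the usual efficiency bound. For $k=2$ it says that no honest test that is efficient under stationary sampling beats EW-Rank on any two-stage design. In general, an honest test that matches EW-Rank on all multistage designs beats it on none.

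\section{Discussion}

Inference on a leaderboard requires neither a convergent policy nor a floor on each round's probabilities. Under constant exploration, protection against unstable policies costs nothing to first order when the policy turns out to converge.

Our results are asymptotic, and we make no finite-sample claim. The remainders in our proof decay like powers of $1/q$, and $q$ is at most of order $\log n/\log\log n$. We also use one exploration scale for all pairs, whereas \citet{GuoXu} obtain action-specific rates for stable policies. Practical tuning, pair-specific scales and a growing number of models are left open.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Material}

\section{Preliminary Lemmas}

Take $T$ large throughout. We have $\ell\ge\frac34\sqrt n\ge q$ and $\sum_{t\in W_b}\epsilon_t\ge\ell-1$ for $b\ge1$. Also $N_b\ge|W_b|=\sum_aS_b(x,a)$. Assumption~\ref{as:explore} thus gives, for $b\ge1$,
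\begin{equation}\label{eq:basic}
S_0\ge\tfrac32L_0,\qquad S_b\ge\tfrac34\ell,\qquad v_b\le\tfrac43,\qquad \rho_b\le\tfrac43,
\end{equation}
and $L_b\ge\ell/3$ for $b\in\mathcal B$.

Let $\E_{t-1}$ denote expectation given $\mathcal F_{t-1}$, $\kappa$ and $E_1,\dots,E_{t-1}$. Call a function \emph{predictable} if it is determined by these variables. For $t\in W_b$ and a function $h(z,s)$, put
\[
I_t(h)=\int\!\int_{G_{b,t-1}(z)}^{G_{b,t}(z)}h(z,s)\,ds\,d\nu(z),\qquad D_t(h)=h(Z_t,H_t)-I_t(h).
\]
For a fixed $h$, the sum $\sum_{t\in W_b}I_t(h)$ is the integral of $h$ over $\{0\le s\le G_b(z)\}$.

\begin{lemma}[One round]\label{lem:round}
Let $h$ be predictable with $|h(z,s)|\le F(z)$. If $F\in L^1(\nu)$, then $\E_{t-1}D_t(h)=0$. If $F\in L^2(\nu)$, then $\E_{t-1}D_t(h)^2=\E_{t-1}I_t(h^2)$. If $F\in L^4(\nu)$, then
\[
\E_{t-1}D_t(h)^4\le5^4\,\E_{t-1}I_t(h^4),\qquad \E_{t-1}I_t(h^2)^2\le4\,\E_{t-1}I_t(h^4).
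\]
\end{lemma}

\begin{proof}
Work conditionally on the past and write $h_t=h(Z_t,H_t)$. Define
\[
\varphi(u)=\E(h_t\mid E_t=u)=\int h(z,G_{b,t-1}+u\pi_t)\,\pi_t\,d\nu,\qquad \Psi(u)=\int_0^u\varphi .
\]
The function $\varphi$ is bounded. The substitution $s=G_{b,t-1}+u\pi_t$ gives $I_t(h)=\Psi(E_t)$; points with $\pi_t=0$ contribute to neither side. Integration by parts against $e^{-u}$ gives, for integers $p\ge1$,
\begin{equation}\label{eq:parts}
\E\Psi(E_t)^p=p\,\E\{\Psi(E_t)^{p-1}\varphi(E_t)\}=p\,\E\{\Psi(E_t)^{p-1}h_t\}.
\end{equation}
The case $p=1$ is the first claim. Applied to $h^2$ and $h^4$, it gives $\E h_t^2=\E I_t(h^2)$ and $\E h_t^4=\E I_t(h^4)$. The case $p=2$ gives $\E D_t(h)^2=\E h_t^2$. For even $p$, \eqref{eq:parts} and H\"older's inequality give $\E I_t(h)^p\le p^p\E h_t^p$. Use this for $h$ with $p=4$, together with Minkowski's inequality, and for $h^2$ with $p=2$.
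\end{proof}

\begin{lemma}[Randomized exposure]\label{lem:short}
Condition on $\mathcal F_T$ and $\kappa$, and fix $(x,a)$. Then $\E(G_b/S_b-1)^2\le1/S_b$. If $S_b\ge3L/2$, then $\PP(G_b<L)\le e^{-L/10}$.
\end{lemma}

\begin{proof}
The $E_t$ are independent of the conditioning variables. So $G_b$ has mean $S_b$ and variance $\sum\pi_t^2\le S_b$. Since $1+p/2\ge(3/2)^p$ on $[0,1]$, we have $\E e^{-G_b/2}=\prod(1+\pi_t/2)^{-1}\le(3/2)^{-S_b}$. Markov's inequality gives $\PP(G_b<L)\le e^{L/2}(3/2)^{-3L/2}\le e^{-L/10}$.
\end{proof}

\begin{lemma}[Pilot]\label{lem:pilot}
With probability tending to one, $\mathcal D$ equals a Poisson process of intensity $L_0\nu$ that is independent of the unlabeled prompts. Moreover, with $\theta^\circ=\tilde\theta+\nu(\phi)$,
\begin{equation}\label{eq:pilot}
\theta^\circ-\theta^*=O_p(q/n),\qquad \|\phi-\phi^*\|_2\xrightarrow{p}0,\qquad \|\phi\|_4+\|m\|_4=O_p(1).
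\end{equation}
\end{lemma}

\begin{proof}
Extend $W_0$ by infinitely many fictitious rounds with the uniform policy and fresh random variables. Then $G_{0,t}\to\infty$ uniformly. Let $\mathcal D'$ consist of all points of the extended block with height at most $L_0$. By Lemmas~\ref{lem:round} and~\ref{lem:short}, the expected number of fictitious points in $\mathcal D'$ is
\[
\E\,\nu\{(L_0-G_0)_+\}\le ML_0e^{-L_0/10}\to0 .
\]

Now condition on all unlabeled prompts from the start. This leaves the conditional law of $(Z_t,E_t)$ unchanged. For $F\ge0$, take $h=(1-e^{-F(z)})\ind\{s\le L_0\}$. In the notation of Lemma~\ref{lem:round} we have $0\le\Psi\le ML_0$, so
\[
\E_{t-1}\{(1-h_t)e^{I_t(h)}\}=\int_0^\infty\{1-\varphi(u)\}e^{\Psi(u)-u}\,du=1 .
\]
The product of these factors is a martingale bounded by $e^{ML_0}$. Passing to the limit gives
\[
\E\Big[\exp\Big\{-\sum_{z\in\mathcal D'}F(z)\Big\}\,\Big|\,\tilde X_1,\dots,\tilde X_N\Big]=\exp\{-L_0\nu(1-e^{-F})\}.
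\]
This is the Laplace functional of the stated Poisson process.

We may therefore compute the pilot from a Poisson$(ML_0)$ number of independent draws from $\nu/M$. We claim that $\tilde\theta-\theta^*$ and $\tilde J-J$ are $O_p(L_0^{-1/2})$.

In case (BT), $\tilde p_a-\E Y(a)=O_p(L_0^{-1/2})$ uniformly in $P$. For win rates in $(0,1)^M$ the log-likelihood is strictly concave and tends to $-\infty$ at infinity, since the $c_a$ span $\mathbb R^{K-1}$. Its maximizer is smooth in the win rates by the implicit function theorem. Compactness of $[c_0/2,1-c_0/2]^M$ gives the claim, with uniform bounds on $\theta^*$ and $J^{-1}$.

In case (Z), the claim for $\tilde\theta$ is assumed. For $\tilde J$, apply Chebyshev's inequality at $\theta^*$ and the mean value theorem with the envelope of $\nabla^2g$.

In both cases Taylor's theorem gives
\[
\theta^\circ-\theta^*=(I-\tilde J^{-1}J)(\tilde\theta-\theta^*)+O_p(|\tilde\theta-\theta^*|^2)=O_p(1/L_0).
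\]
The other two statements in \eqref{eq:pilot} follow from the envelopes of $\nabla g$ and $g$, which are bounded in case (BT), and from the assumption on $m$ in case (Z).
\end{proof}

The next lemma adapts the argument of \citet{Drucker} to inverse exposures, which are bounded even when $S_b/\ell$ is not.

\begin{lemma}[Forecasts at a random scale]\label{lem:scale}
Almost surely,
\[
\E\Big(\frac1B\sum_{b=3}^B\|v_b-v_{b-2}\|_2^2\,\Big|\,\mathcal F_T\Big)\le\frac{11M}{q}.
\]
Consequently $\E\avg\|v_b-v_{b-2}\|_2=O(q^{-1/2})$ and $\E\avg\|d_b\|_2=O(q^{-3/10})=o(\gamma)$.
\end{lemma}

\begin{proof}
The partitions for $\kappa=0,1,\dots,q$ form a $q$-ary tree. If a block with value $v$ has children with values $v^1,\dots,v^q$, then $1/v=q^{-1}\sum_i1/v^i$. Hence
\[
\frac1q\sum_i(v^i-v)^2\le\frac43\cdot\frac1q\sum_i\frac{(v^i-v)^2}{v^i}=\frac43\Big(\frac1q\sum_iv^i-v\Big).
\]
Let $\mathcal E_\kappa=q^{-\kappa}\sum_b\nu(v_b)\in[0,4M/3]$. At level $\kappa$, the mean squared $L^2(\nu)$ distance from a block to its parent is at most $\frac43(\mathcal E_\kappa-\mathcal E_{\kappa-1})$.

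Consider the sum $B^{-1}\sum_b\|v_b-v_{b-2}\|_2^2$. The indices for which $b$ and $b-2$ share a parent contribute at most four times that bound. The other indices form a fraction at most $2/q$, and each term is at most $16M/9$. Summing over $\kappa=1,\dots,q$ telescopes to at most $6\cdot16M/9\le11M$. Dividing by $q$ proves the first claim. Since $|\mathcal B|\ge B/4$, the second follows by Cauchy--Schwarz.

For the third, write $G_b/L_b=(G_b/S_b)(\hat v_b/v_b)$ and use $(1-xy)_+\le(1-x)_++(1-y)_+$ for $x,y\ge0$. If $\hat v_b<v_b$, then $v_b>\gamma$. Therefore
\[
d_b\le|G_b/S_b-1|+|v_b-v_{b-2}|/\gamma .
\]
Now apply Lemma~\ref{lem:short}, \eqref{eq:basic} and $\ell\ge q$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use the following martingale central limit theorem \citep[Corollary~3.1 and the remarks after it]{HH}. If the conditional variances of a martingale difference array sum to $1+o_p(1)$ and its fourth moments sum to $o(1)$, then its row sums converge in law to $\mathcal N(0,1)$.

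\paragraph{Step 1: reductions.}
Since $\hat R\preceq\gamma^{-1/2}I$, \eqref{eq:pilot} gives $\sqrt n\,\hat R(\theta^\circ-\theta^*)=o_p(1)$. So we may center at $\theta^\circ$.

In the pooled case, the independence in Lemma~\ref{lem:pilot} gives $\bar\tau_b-\nu(m)=O_p(N^{-1/2})$, and this error is common to all blocks. Its effect on the pivot is $O_p\{(q\gamma)^{-1/2}\}=o_p(1)$. In that case we replace $\bar\tau_b$ by $\nu(m)$, and all terms below with $N_b$ in a denominator are zero.

We may also assume $\|\phi\|_4+\|m\|_4\le C_1$ for a constant $C_1$. To see this, replace $(\phi,m)$ by zero when the bound fails. That event is determined by the pilot, and its probability is arbitrarily small for large $C_1$. Below, $C$ depends only on $C_1$, $M$ and the dimension. We write $\tau_0=\tau-\nu(m)$, which has mean zero over prompts, and $\Cov\tau$ for the covariance over prompts.

\paragraph{Step 2: the variance estimates.}
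Let $e_b=(1-2G_b/\ell)_+$. Lemma~\ref{lem:short} gives
\begin{equation}\label{eq:eb}
\E(\|e_b\|_2^2\mid\kappa)\le Me^{-\ell/20}.
\end{equation}
Let $F$ be known at the start of $W_{b-1}$, with $\|F\|_2\le C$. Apply Lemma~\ref{lem:round} to $h=(2/\ell)F\ind\{s\le\ell/2\}$. It shows that $\Q_{b-1}^{\ell/2}F-\nu\{(1-e_{b-1})F\}$ is a martingale sum with second moment at most $C/\ell$ given $\kappa$. By \eqref{eq:eb},
\[
\E\{|\Q_{b-1}^{\ell/2}F-\nu(F)|^2\mid\kappa\}\le C/\ell .
\]
This applies to every integrand in $\tilde V_b$, because $\hat v_b$ is known at the end of $W_{b-2}$. Since $\phi+\psi=m+2\psi$ and $\nu(m\tau_0^\top)=\Cov\tau$, we obtain $\E(\|\tilde V_b-V_b\|\mid\kappa)\le C\ell^{-1/2}$, where
\[
V_b=\nu(\hat v_b\psi^{\otimes2})+\rho_b\{\Cov\tau+2\sym\nu(\psi\tau_0^\top)\}.
\]

Next define $\eta_b(z,s)=\psi\,\ind\{s\le L_b\}/L_b+\tau_0/N_b$ and
\[
Q_b=\ell\sum_{t\in W_b}I_t(\eta_b^{\otimes2})+\ell\,\frac{N_b-|W_b|}{N_b^2}\Cov\tau\succeq0 .
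\]
We have $\min(G_b,L_b)/L_b=1-d_b$ and $\sum_aG_b(x,a)=\sum_{t\in W_b}E_t$. Integrating in $s$ therefore gives
\[
Q_b=V_b-\nu(d_b\hat v_b\psi^{\otimes2})-2\rho_b\sym\nu(d_b\psi\tau_0^\top)+\frac{\rho_b}{N_b}\sum_{t\in W_b}(E_t-1)\Cov\tau .
\]
By H\"older's inequality, the two terms containing $d_b$ have norm at most $C\|d_b\|_2$. Given $\kappa$, the last term has expected norm at most $C\ell^{-1/2}$. Projection onto the positive semidefinite cone is a contraction that fixes $Q_b$, so $\|\hat V_b-Q_b-\gamma I\|\le\|\tilde V_b-Q_b\|$. Lemma~\ref{lem:scale} now yields
\begin{equation}\label{eq:varest}
\E\avg\|\hat V_b-Q_b-\gamma I\|=o(\gamma),\qquad \E\avg\|\hat V_b-V_b-\gamma I\|=o(\gamma).
\end{equation}

\paragraph{Step 3: martingale representation.}
Fix a unit vector $u$. For $b\in\mathcal B$ put $w_b=(\ell/|\mathcal B|)^{1/2}\hat V_b^{-1/2}u$. This vector is known at the start of $W_b$, and $|w_b|^2\le\ell/(|\mathcal B|\gamma)$. Terms containing $w_b$ with $b\notin\mathcal B$ are zero. Let
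\[
h_b=w_b^\top\eta_b+h_b',\qquad h_b'=(2/\ell)\,d_{b-1}\,w_{b-1}^\top\psi\,\ind\{s\le\ell/2\}.
\]
These functions are predictable throughout $W_b$. Since $\nu(G_b\tau_0)=0$,
\[
\sum_{t\in W_b}I_t(h_b)=w_b^\top\nu\{(1-d_b)\psi\}+w_{b-1}^\top\nu\{(1-e_b)d_{b-1}\psi\}.
\]
Summing over $b$ gives $\sum_bw_b^\top\{\nu(\psi)-\nu(e_{b+1}d_b\psi)\}$. As $\theta^\circ=\tilde\theta+\nu(m)+\nu(\psi)$, it follows that
\begin{align*}
\sqrt{|\mathcal B|\ell}\;u^\top\hat R(\hat\theta-\theta^\circ)
&=\sum_bw_b^\top(\hat\theta_b-\theta^\circ)=\mathcal M-\sum_bw_b^\top\nu(e_{b+1}d_b\psi),\\
\mathcal M&=\sum_b\sum_{t\in W_b}D_t(h_b)+\sum_b\sum_i\frac{w_b^\top\tau_0(\tilde X_i)}{N_b}+\sum_b\sqrt{\gamma/\ell}\;w_b^\top\xi_b .
\end{align*}
Here $i$ runs over the unlabeled prompts that arrive during $W_b$. By \eqref{eq:eb}, the remainder has conditional mean absolute value at most $C\sqrt{n/\gamma}\,e^{-\ell/40}$. This tends to zero uniformly in $\kappa$, because $\ell\ge\frac34\sqrt n$.

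Reveal $\kappa$ first. Then reveal each $(Z_t,E_t)$, followed one at a time by the unlabeled prompts of that round. Finally reveal the $\xi_b$ one at a time. In this filtration, $\mathcal M$ is a sum of martingale differences.

\paragraph{Step 4: fourth moments.}
By \eqref{eq:basic} and $\E\sum_{t\in W_b}E_t\le N_b$, given $\kappa$,
\begin{equation}\label{eq:fourth}
\E\sum_b\sum_{t\in W_b}I_t(h_b^4)\le CB\Big(\frac{\ell}{|\mathcal B|\gamma}\Big)^2\ell^{-3}\le\frac{C}{n\gamma^2}\to0 .
\end{equation}
By Lemma~\ref{lem:round}, the fourth moments of the $D_t(h_b)$ sum to $o(1)$. The unlabeled terms satisfy the same bound. The Gaussian terms contribute at most $3/|\mathcal B|\le3/(q-3)$.

\paragraph{Step 5: conditional variances.}
The conditional variance of $D_t(h_b)$ is $\E_{t-1}I_t(h_b^2)$. Replacing it by $I_t(h_b^2)$ changes the total by a martingale whose second moment tends to zero, by Lemma~\ref{lem:round} and \eqref{eq:fourth}. The repairs are negligible by Lemma~\ref{lem:scale}:
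\[
\sum_b\sum_{t\in W_b}I_t(h_b'^2)\le\frac2\gamma\avg\nu(d_b^2|\psi|^2)\le\frac C\gamma\avg\|d_b\|_2=o_p(1).
\]
With $h_b'$ omitted, the total over the three kinds of terms is exactly
\[
\sum_b\frac{w_b^\top(Q_b+\gamma I)w_b}{\ell}
=1+\avg u^\top\hat V_b^{-1/2}(Q_b+\gamma I-\hat V_b)\hat V_b^{-1/2}u .
\]
This is $1+o_p(1)$ by \eqref{eq:varest} and $\hat V_b\succeq\gamma I$. The cross term with $h_b'$ is $o_p(1)$ by Cauchy--Schwarz. Hence $\mathcal M\xrightarrow{d}\mathcal N(0,1)$. Since $|\mathcal B|\ell/n=(1-3/B)(1-1/q)\to1$, the Cram\'er--Wold device gives the first assertion.

Finally, the matrix harmonic--arithmetic mean inequality and operator concavity of the square root give
\begin{equation}\label{eq:means}
\hat R^{-1}\preceq\avg\hat V_b^{1/2}\preceq(\avg\hat V_b)^{1/2},\qquad\text{so}\qquad \tr\hat\Sigma\le\avg\tr\hat V_b .
\end{equation}
The last quantity is $O_p(1)$ by \eqref{eq:varest} and $\|V_b\|\le C$. \qed

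\section{Proofs of Theorem~\ref{thm:precision} and the Corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:precision}]
Work on the event $\|\phi\|_4+\|m\|_4\le C_1$ from Step~1. Since $\psi^*$ has conditional mean zero, $\nu(\psi^*\tau^{*\top})=0$. H\"older's inequality then gives
\[
\|V_b+\gamma I-V_b^*\|\le C(\|\phi-\phi^*\|_2+\|m-m^*\|_2+\gamma)+C\|v_b-v_{b-2}\|_2 .
\]
By \eqref{eq:varest} and Lemma~\ref{lem:scale}, $\|\hat V_b-V_b^*\|\le\zeta+\zeta_b$, where $\zeta=o_p(1)$ does not depend on $b$ and $\avg\zeta_b=o_p(\gamma)$. The trace bound follows from \eqref{eq:means}.

For the second claim, suppose $\zeta\le c/4$. Blocks with $\zeta_b\le c/4$ have $\hat V_b\succeq cI/2$, and $V\mapsto V^{-1/2}$ is Lipschitz on that set. They contribute $o_p(1)$ to $\avg\|\hat V_b^{-1/2}-(V_b^*)^{-1/2}\|$. The other blocks form a fraction $o_p(\gamma)$, and each term is $O(\gamma^{-1/2})$.
\end{proof}

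\begin{proof}[Proof of Corollary~\ref{cor:all}]
We have $|W_b|=\ell/\epsilon+O(1)\ge T/(2q^q)$ and $\bar\pi_b\ge\epsilon/2$. Assumption~\ref{as:const} gives $\rho_b\to\epsilon\bar r$ uniformly in $b$ and $\kappa$. Thus $V_b^*=\epsilon\Seff(\bar\pi_b)+o(1)$ uniformly. Also $\Seff(\pi)\succeq\nu(\psi^{*\otimes2})\succ0$ for every $\pi$. Theorem~\ref{thm:precision} gives \eqref{eq:blockeff}.

For any vector $u$,
\[
u^\top\Seff(\pi)^{-1}u=\max_w\big[2u^\top w-\nu\{(w^\top\psi^*)^2/\pi\}-\bar r\,w^\top\Gamma w\big].
\]
The bracket is jointly concave in $(w,\pi)$, so $\Seff(\pi)^{-1}$ is concave in $\pi$. The square root is operator monotone and operator concave, so $\Seff(\pi)^{-1/2}$ is concave too. Apply Jensen's inequality in each block. These matrices are uniformly bounded, the blocks have asymptotically equal sizes, and the rounds outside $\bigcup_{b\in\mathcal B}W_b$ form a fraction $O(1/q)$. The second claim follows.
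\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eff}]
Either condition gives $\bar\pi\ge\epsilon$ almost everywhere and $\E\avg\|\bar\pi_b-\bar\pi\|_1\to0$. Under (i) the latter is the triangle inequality. Under (ii), write a block sum as a difference of two partial sums and use $|W_b|\ge T/(2q^q)$. On $\{\pi\ge\epsilon/2\}$ the map $\pi\mapsto\Seff(\pi)^{-1/2}$ is Lipschitz in $\|\cdot\|_2$, because $\psi^*\in L^4(\nu)$. Also $\|\bar\pi_b-\bar\pi\|_2^2\le\|\bar\pi_b-\bar\pi\|_1$. So $\sqrt\epsilon\,\hat R\xrightarrow{p}\Seff(\bar\pi)^{-1/2}$, and Theorem~\ref{thm:main} gives the limit law.

For \eqref{eq:gap}, note that $\phi^*-m^\lambda=\psi^*+\delta$, $\tau^\lambda=\tau^*-\bar\delta$ and $\E\tau^*=0$. Thus \eqref{eq:source} becomes
\[
\Sigma_\lambda=\nu(\psi^{*\otimes2}/\bar\pi)+\nu(\delta^{\otimes2}/\bar\pi)-(\E\bar\delta)^{\otimes2}+r\Cov(\tau^*-\bar\delta).
\]
Now substitute the identities
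\begin{align*}
\nu(\delta^{\otimes2}/\bar\pi)&=\nu\{\bar\pi(\delta/\bar\pi-\bar\delta)^{\otimes2}\}+\E(\bar\delta^{\otimes2}),\\
\Cov\bar\delta+r\Cov(\tau^*-\bar\delta)&=\bar r\,\Gamma+(1+r)\Cov(\bar\delta-\bar r\tau^*).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
The preceding proofs use the pilot only through Lemma~\ref{lem:pilot}, whose conclusions are preserved by fixed linear maps. So they apply to each contrast. By Theorem~\ref{thm:main} and a union bound, all intervals cover with probability at least $1-\alpha-o(1)$. On that event every declared ordering is correct, which gives the rank bounds.
\end{proof}

\section{Proofs of the Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Fix a pair $a_0$. Let $\pi_t(a_0\mid x)=\epsilon_t$, and divide the remaining probability equally among the other pairs. Under $P_0$, all outcomes are fair coins independent of the prompt. Under $P_1$, the win rate of $a_0$ is changed to $1/2+\delta$, where $\delta=\frac14\min(1,n^{-1/2})$.

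By the chain rule, the Kullback--Leibler divergence of the data under $P_1$ from the data under $P_0$ is at most $4n\delta^2\le1/4$. By Pinsker's inequality, the total variation distance is below $1/2$. We have $\theta^*(P_0)=0$, while $\theta_1=\theta^*(P_1)$ satisfies
\[
\delta c_{a_0}=\sum_a\{\sigma(c_a^\top\theta_1)-1/2\}c_a .
\]
Hence $|\theta_1|\ge c'\delta$ for some $c'=c'(K)>0$. The open balls of radius $c'\delta/2$ around the two targets are disjoint, so the two error probabilities sum to at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Under a multistage design the observations are independent. Only $O(T)$ of them are perturbed, each by a factor $1+O(T^{-1/2})$. So $P$ and all the $P_{T,h}$ give mutually contiguous laws, and $o_p(1)$ has the same meaning under each. Write $z=z_{1-\alpha}$ and $s_i=s(\pi^i)$.

(a) Theorem~\ref{thm:main} holds along $P_{T,h}$. If $\dot\Delta(h)=0$, then by \eqref{eq:local} recentering changes the statistic by $O(\sqrt{n/\gamma}/T)=o(1)$. So the test is honest. Under a $k$-stage design, fewer than $k$ blocks meet two stages. Thus \eqref{eq:blockeff} gives $\sqrt\epsilon\,\hat R=\sum_i\omega_i/s_i+o_p(1)$, and \eqref{eq:local} gives the power.

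(b) \emph{Scores.} For stage $i$ define
\[
U_i=\frac1{s_i\sqrt T}\Big\{\sum_t\frac{\psi^*(Z_t)}{\pi^i(A_t\mid X_t)}+\bar r\sum_X\tau^*(X)\Big\}.
\]
The sums run over the rounds of the stage and over all its prompts, labeled or not. If $r>0$, the stage has $\omega_iT/\bar r+o(T)$ prompts. For any direction $h'$, the $U_i$ are independent under $P_{T,h'}$, and Lindeberg's theorem gives $U_i\xrightarrow{d}\mathcal N(\omega_i\dot\Delta(h')/s_i,\omega_i)$. Put $U=\sum_{i\le k}U_i$ and $U_<=U-U_k$. The test $\ind\{U>z\}$ has limiting power $\pow(\Pi)$.

We prove (b) by induction on $k$, together with the following statement:
\begin{equation}\label{eq:unique}
\text{if also $\liminf\E\chi_T\ge\pow(\Pi)$ under $\Pi$ and $P_{T,h}$, then $\chi_T-\ind\{U>z\}=o_p(1)$.}
\end{equation}

\emph{A least favorable null.} Let $h^\circ=(\bar r\tau^*,\psi^*/\pi^k)/s_k^2$. This is a direction with $\dot\Delta(h^\circ)=1$, so $h'=h-\dot\Delta(h)h^\circ$ has $\dot\Delta(h')=0$. Write $\E_0$ and $\E_1$ for expectations under $P_{T,h'}$ and $P_{T,h}$.

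For directions $f,\tilde f$ let $\langle f,\tilde f\rangle=\nu(\pi^kf_1\tilde f_1)+\E(f_0\tilde f_0)/\bar r$, omitting the last term if $r=0$. By Taylor expansion and the law of large numbers, the log-likelihood ratio of stage $k$ for $P_{T,f}$ against $P$ is
\[
T^{-1/2}\Big\{\sum_tf_1(Z_t)+\sum_Xf_0(X)\Big\}-\frac{\omega_k}2\langle f,f\rangle+o_p(1).
\]
Also $\langle f,h^\circ\rangle=\dot\Delta(f)/s_k^2$. So the likelihood ratio $\Lambda$ of stage $k$ for $h$ against $h'$ satisfies
\begin{equation}\label{eq:lan}
\log\Lambda=\vartheta U_k-\vartheta^2\omega_k/2+o_p(1),\qquad \vartheta=\dot\Delta(h)/s_k>0 .
\end{equation}

\emph{The conditional level.} Let $\mathcal H$ be the history before stage $k$. Let $e=\E_0(\chi_T\mid\mathcal H)$ under $\Pi$, and let $A=1-\Phi\{(z-U_<)/\sqrt{\omega_k}\}$. We claim that
\begin{equation}\label{eq:cond}
e\le A+o_p(1).
\end{equation}
For $k=1$ this is honesty, since $\mathcal H$ is trivial and $A=\alpha$.

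For $k>1$, let $\Pi'$ be the $(k-1)$-stage design that keeps $\pi^{k-1}$ to the end, and let $e'=\E_0(\chi_T\mid\mathcal H)$ under $\Pi'$. By induction, \eqref{eq:unique} holds for $\Pi'$. Its statistic is $U_<$ plus an independent term that converges to $\mathcal N(0,\omega_k)$ under the null. So $e'=A+o_p(1)$ and $\E_0e'\to\alpha$. Now consider the adaptive policy that switches to $\pi^k$ exactly when $e>e'$. Its null rejection probability is $\E_0e'+\E_0(e-e')_+$. Honesty forces $\E_0(e-e')_+\to0$, which proves \eqref{eq:cond}.

\emph{A conditional Neyman--Pearson bound.} Work under $\Pi$. Put
\[
c_T=\exp\{\vartheta(z-U_<)-\vartheta^2\omega_k/2\}=O_p(1),\qquad \chi^*=\ind\{\Lambda>c_T\}.
\]
By \eqref{eq:lan}, $\chi^*=\ind\{U>z\}+o_p(1)$ and $\E_0(\chi^*\mid\mathcal H)=A+o_p(1)$. Let $\Upsilon=\E_1(\chi^*-\chi_T\mid\mathcal H)\in[-1,1]$. Since $\chi^*-\chi_T$ and $\Lambda-c_T$ never have opposite signs, \eqref{eq:cond} gives
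\begin{equation}\label{eq:np}
0\le\E_0\big(|\chi^*-\chi_T|\,|\Lambda-c_T|\ \big|\ \mathcal H\big)
=\Upsilon-c_T\{\E_0(\chi^*\mid\mathcal H)-e\}\le\Upsilon+o_p(1).
\end{equation}
So the negative part of $\Upsilon$ is $o_p(1)$, and $\liminf\E_1\Upsilon\ge0$. As $\E_1\chi^*\to\pow(\Pi)$, this proves (b).

Under the hypothesis of \eqref{eq:unique}, we also have $\E_1\Upsilon\to0$, and so $\Upsilon=o_p(1)$. Then \eqref{eq:np} gives $|\chi^*-\chi_T|\,|\Lambda-c_T|=o_p(1)$. By \eqref{eq:lan}, $|\Lambda-c_T|$ converges in law to an almost surely positive variable. Hence $\chi_T-\chi^*=o_p(1)$, which proves \eqref{eq:unique} and completes the induction.
\end{proof}

\end{document}
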